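# The Complexity of Credal Inferences with Function Symbols and Recursive Aggregates: An Independence Result

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the credal semantics, the lower probability of a query in a consistent function-free probabilistic logic program equals the probability that the query holds in all stable models. We determine how far this identity, and the complexity analysis built on it, can be extended. With function symbols it still holds, and inference is $\Pi^1_1$-complete. With function symbols and recursive counting aggregates, it holds for all consistent programs if and only if almost every real is random over Gödel's $L$. It is therefore independent of ZFC, if ZFC is consistent. So is the complexity of deciding whether the inner probability of holding in all stable models exceeds a threshold: this problem is $\Pi^1_2$-complete exactly when almost every real is random over $L$, and it is $\Sigma^1_3$-complete if $V=L$. The same results hold for normal programs with function symbols and no aggregates under the least undefined stable semantics.

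## 1 Introduction

This paper asks where the complexity theory of probabilistic logic programs developed by Cozman and Mauá [3] stops extending. Their results are completeness theorems, so the natural way to improve them is to enlarge the language, and they propose function symbols and aggregates as next steps. Their upper bounds for the credal semantics rest on one identity: a lower probability is obtained by running cautious reasoning for each total choice and adding up the probabilities. Some later work takes this sum as the definition of the semantics [2].

Aggregates alone keep the Herbrand base finite, and their complexity has been studied [17]. With function symbols, the distribution semantics has been developed for definite and normal programs [20, 22], and cautious reasoning is $\Pi^1_1$-complete for normal and for disjunctive programs [6, 23]. We know of no earlier classification of credal inference with function symbols.

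Table 1 collects our results. The identity survives function symbols, but once recursive aggregates are also allowed, the usual axioms of set theory (ZFC) neither prove nor refute it. They do not even determine the complexity class of the computation that goes through the total choices, which we call *choicewise* inference. One fixed program is a universal test: if the identity holds for it, then it holds for every consistent program. If $V=L$, deleting a rule from that program leaves exactly one stable model for every total choice, and yet no probability model. Claims of independence assume throughout that ZFC is consistent.

| | Inferential | MAP | Choicewise |
|---|---|---|---|
| Normal, well-founded, no aggregates | $\Sigma^0_1(\Pi^1_1)$ | $\Sigma^0_1(\Pi^1_1)$ | – |
| Normal or disjunctive, credal, no aggregates | $\Pi^1_1$ | $\Pi^1_1$ | $\Pi^1_1$ |
| Normal or disjunctive, credal, recursive aggregates | $\Pi^1_2$ | $\Pi^1_2$ | $\Pi^1_2$ iff AR; $\Sigma^1_3$ if $V=L$ |
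| Normal, least undefined, no aggregates | $\Pi^1_2$ | $\Pi^1_2$ | $\Pi^1_2$ iff AR; $\Sigma^1_3$ if $V=L$ |

**Table 1.** Completeness results for programs with function symbols, under the promises stated in Section 4. AR says that almost every real is random over $L$.

The set theory we use is classical. Solovay [24] and Judah and Shelah [10] tied measurability to random reals, and Müller and Schlicht [19] study the related selection principles. The closest earlier result we know is by Maitra, Purves and Sudderth [15], who showed that measurability of optimal returns in certain gambling problems is independent of ZFC.

Sections 2 and 3 give the background, Section 4 contains the results, and Section 5 discusses their limits.

## 2 Background

A *program* is a finite set of rules $A_1\vee\dots\vee A_h \text{ :- } B_1,\dots,B_b$. Each $A_i$ is an atom, and each $B_i$ is an atom, a negated atom or an aggregate. The program is *normal* if always $h=1$. Terms may contain function symbols. Our constructions use only a constant $0$ and a unary symbol $\mathsf s$, so their ground terms are the natural numbers.

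An *aggregate* has the form $\#\mathsf{count}\{N:A\}\odot k$, where $A$ is an atom, $k\in\mathbb N$, and $\odot$ is one of $<,=,\neq,>$. Grounding instantiates all variables except the counted variable $N$. The aggregate compares $k$ with the number of values of $N$ that make $A$ true, and an infinite count exceeds every $k$. Recursion through aggregates is allowed.

An *interpretation* is a set of ground atoms. As in [3, 8], the *reduct* by $\mathcal I$ keeps the ground rules whose bodies are true in $\mathcal I$, and $\mathcal I$ is *stable* if it is an inclusion-minimal model of its reduct. Every atom in a stable model is *supported*, meaning that it occurs in the head of a rule of the reduct. Otherwise it could be removed.

Here is an example:

$$\mathsf z(K,N)\text{ :- }\mathsf w.\qquad \mathsf w\text{ :- }\#\mathsf{count}\{N:\mathsf z(K,N)\}\neq1.$$

The interpretation containing all atoms is a model. It is not stable, because the graph of any function $g:\mathbb N\to\mathbb N$ gives a smaller model. We will use these two rules to quantify over all such functions.

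For a normal program without aggregates, let $\Phi(\mathcal I)$ be the least model of the definite program obtained by evaluating all negated atoms in $\mathcal I$. In the *well-founded model*, an atom is true if it lies in every fixpoint of $\Phi\circ\Phi$, and false if it lies in none. A *partial stable model* is a pair $\mathcal T\subseteq\mathcal U$ with $\mathcal T=\Phi(\mathcal U)$ and $\mathcal U=\Phi(\mathcal T)$. Atoms in $\mathcal T$ are true, atoms outside $\mathcal U$ are false, and the others are undefined. Such a model is *least undefined* if its set of undefined atoms is inclusion-minimal among partial stable models [7].

We also need some descriptive set theory [11, 13, 18]. A *real* is a subset of $\mathbb N$, and $m$ is the fair-coin measure on reals. A relation is $\Pi^1_n$ (respectively $\Sigma^1_n$) if it is defined by $n$ alternating quantifiers over reals, starting with $\forall$ (respectively $\exists$), followed by an arithmetical formula. No real parameters are allowed. These classes are closed under number quantifiers and form a strict hierarchy. We write $\Sigma^0_1(\Pi^1_1)$ for the class of sets $\{k:\exists n\,(U(k,n)\wedge\neg U'(k,n))\}$ with $U,U'$ in $\Pi^1_1$. Gödel's constructible universe is $L=\bigcup_\delta L_\delta$, and $V=L$ says that every set is constructible.

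We use the following standard facts.

- **F1** (Kleene). From an index of a $\Pi^1_1$ relation $R(x,y)$ one can compute an oracle register machine such that $R(x,y)$ holds iff the machine halts with oracles $x,y,g$ for every $g:\mathbb N\to\mathbb N$. Likewise, a $\Pi^1_1$ statement about numbers is equivalent to the absence of infinite branches in a uniformly computable tree.
- **F2** (Luzin; Jankov and von Neumann). Analytic sets, the Borel images of Borel sets, are measurable for every completed Borel probability measure. If $K$ is analytic and $\tau$ is continuous, then $\tau$ has a right inverse $\tau[K]\to K$ that is measurable for every such measure.
- **F3** (Sacks; Tanaka; see [12]). If $T(p,u)$ is $\Pi^1_1$, then so is the relation $m\{u:T(p,u)\}>r$ between $p$ and a rational $r$. The same holds for $\Sigma^1_1$.
- **F4** (Kondô; Addison). From a $\Pi^1_1$ relation $R(x,y)$ one effectively obtains a $\Pi^1_1$ subrelation that has the same projection on $x$ and at most one $y$ for each $x$.
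- **F5** (Shoenfield). A $\Sigma^1_2$ or $\Pi^1_2$ statement about reals in $L$ is true iff it is true in $L$. The same holds for $L[u]$, for any real $u$.
- **F6** (Gödel, and the boundedness theorem; see [11, Chapter 25]). Let $W$ be the set of reals $e$ that code a copy of $(L_\delta,\in)$ for some countable limit ordinal $\delta=\delta(e)>\omega$. Then $W$ is $\Pi^1_1$, and the reals of $L_{\delta(e)}$ can be listed as $r_0(e),r_1(e),\dots$ arithmetically in $e$. Every constructible real appears in some such list. On any analytic subset of $W$, the ordinals $\delta(e)$ have a countable upper bound.

A *test* is a real that codes open sets $O_0,O_1,\dots$ with $m(O_n)\le2^{-n}$. It *covers* the reals in $\bigcap_nO_n$. For countable $\delta$, let $\mathcal N_\delta$ be the set of reals covered by a test in $L_\delta$. This set is null, and for $e\in W$ the condition $x\in\mathcal N_{\delta(e)}$ is arithmetical in $x$ and $e$. Put $\mathcal N=\bigcup_\delta\mathcal N_\delta$.

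The reals outside $\mathcal N$ are *random over $L$*. Equivalently, they avoid every null Borel set coded in $L$, or they are generic over $L$ for the measure algebra [11, Chapter 26]. We write **AR** for the statement that $\mathcal N$ is null. If $V=L$, then $\mathcal N$ contains every real. Martin's axiom together with the negation of the continuum hypothesis implies AR [16]. Both hypotheses are consistent relative to ZFC.

Finally, the random reals are closed under finite changes. By the zero-one law, the closure under finite changes of a Borel set of positive measure has measure 1. Hence $\mathcal N$ has outer measure 1 whenever AR fails.

## 3 Probabilistic logic programming

From now on a program also has finitely many *probabilistic facts* $\alpha::A$, with $\alpha$ rational. As usual, no ground atom is an instance of two probabilistic facts, or of both a probabilistic fact and a head atom. A *total choice* $\theta$ is a set of ground instances of the probabilistic facts. Selecting the instances independently gives a product measure $\lambda$ on total choices, which we take to be completed.

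Let $\Gamma(\theta)$ be the set of stable models obtained when $\theta$ is added to the rules as facts. The program is *consistent* if every $\Gamma(\theta)$ is nonempty. Put $\mathcal S=\bigcup_\theta\Gamma(\theta)$, and let $\tau(\mathcal I)$ be the set of probabilistic atoms in $\mathcal I$. Thus $\tau(\mathcal I)=\theta$ for $\mathcal I\in\Gamma(\theta)$.

A *probability model* is a Borel probability measure $\mathbb P$ on interpretations such that $\mathbb P(\mathcal S)=1$ in the completion and $\tau$ has distribution $\lambda$. The *credal semantics* is the set of all probability models. For a finite Herbrand base this is the definition in [3, 14]. Lower and upper probabilities $\underline{\mathbb P}$ and $\overline{\mathbb P}$ are infima and suprema over this set.

An *event* is a Boolean combination of finitely many ground atoms. The *cautious* and *brave* sets of an event $A$ are

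$$\mathrm{Ca}(A)=\{\theta:\Gamma(\theta)\subseteq A\},\qquad \mathrm{Br}(A)=\{\theta:\Gamma(\theta)\cap A\ne\emptyset\}.$$

For consistent programs with a finite Herbrand base [3, 4],

$$\underline{\mathbb P}(A)=\lambda(\mathrm{Ca}(A)),\qquad \overline{\mathbb P}(A)=\lambda(\mathrm{Br}(A)).\tag{1}$$

We say that a program *satisfies* (1) if it has a probability model and, for every event, both sets are measurable and both equalities hold. By complementation it suffices to check the brave sets.

We consider two further semantics for normal programs without aggregates. Under the *well-founded semantics* [9], the probability of a set of literals is the measure of the total choices whose well-founded model makes them all true. The *least undefined semantics*, introduced by Rocha and Cozman [21] and also called L-credal, is the credal semantics with $\Gamma(\theta)$ replaced by the set of least undefined partial stable models. Events then refer to the three truth values.

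## 4 Complexity results

We study three decision problems. Below, $\mathbf Q$ and $\mathbf E$ are finite sets of ground literals, and $\gamma\in[0,1]$ is rational.

The *inferential* problem has **input** a program, $\mathbf Q$, $\mathbf E$ and $\gamma$. Its **output** is whether $\underline{\mathbb P}(\mathbf E)>0$ and $\underline{\mathbb P}(\mathbf Q|\mathbf E)>\gamma$.

The *MAP* problem has **input** a program, a finite set $\mathbf M$ of ground atoms, $\mathbf E$ and $\gamma$. Its **output** is whether the inferential problem accepts some $\mathbf Q$ consisting of one literal for each atom in $\mathbf M$.

The *choicewise* problem has **input** a program, $\mathbf Q$ and $\gamma$. Its **output** is whether $\mathrm{Ca}(\mathbf Q)$ has inner measure greater than $\gamma$. Inner measure is used so that the question always has an answer.

The first two problems are those of [3]. Except under the well-founded semantics, programs are promised to be consistent and, for the first two problems, to have a probability model. Membership in a class means that some set in the class gives the right answer on all promised inputs. Reductions are computable, many-one, and respect the promises. We omit most probable explanations, since every interpretation has probability zero once infinitely many ground facts are uncertain.

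We start with two lemmas. The second claim of Lemma 1 is, in substance, the upper bound of Eiter and Gottlob [6].

**Lemma 1** *The set $\mathcal S$ is $\Pi^1_1$, uniformly in the program. Without aggregates it is arithmetical, also uniformly.*

*Proof.* Truth of ground rules is arithmetical, and minimality adds one universal quantifier over interpretations. Suppose there are no aggregates, and fix a model $\mathcal I$ and an atom $a\in\mathcal I$. The condition that $\mathcal J\subseteq\mathcal I\setminus\{a\}$ is a model of the reduct is expressed by a set of finite propositional clauses, arithmetical in $\mathcal I$. By compactness, no such $\mathcal J$ exists iff a finite subset of these clauses is unsatisfiable. This is an arithmetical condition. □

**Lemma 2** *A program has a probability model iff $\lambda(\tau[K_0])=1$ for some analytic $K_0\subseteq\mathcal S$. In that case, for every event $A$,*
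$$\overline{\mathbb P}(A)=\sup\{\lambda(\tau[K]):K\subseteq\mathcal S\cap A\text{ is analytic}\}.$$

*Proof.* Given a probability model $\mathbb P$, choose a Borel set $K_0\subseteq\mathcal S$ with $\mathbb P(K_0)=1$. Every Borel set $K$ is contained in $\tau^{-1}(\tau[K])$, so $\lambda(\tau[K])\ge\mathbb P(K)$. Hence $\lambda(\tau[K_0])=1$ and $\lambda(\tau[K_0\cap A])\ge\mathbb P(A)$.

Conversely, take analytic sets $K_0$ and $K$ as in the statement, with $K$ possibly empty. By F2, there is a measurable right inverse of $\tau$ that takes values in $K$ on $\tau[K]$, and in $K_0$ on the rest of $\tau[K_0]$. The image $\mathbb P$ of $\lambda$ under this map has marginal $\lambda$ and gives measure 1 to the analytic set $K_0\cup K\subseteq\mathcal S$. So it is a probability model, and $\mathbb P(A)\ge\lambda(\tau[K])$. □

Most of our reductions share a building block. Given a $\Pi^1_1$ relation $R$, let $\mathbf B_R$ consist of

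$$0.5::\mathsf x(N).\qquad \mathsf{nx}(N)\text{ :- }\textbf{not }\mathsf x(N).$$
$$\mathsf y(N)\text{ :- }\textbf{not }\mathsf{ny}(N).\qquad \mathsf{ny}(N)\text{ :- }\textbf{not }\mathsf y(N).$$

together with the usual definite program $\mathbf D_R$ simulating the machine of F1. That program has one predicate per instruction, with one argument per register, and a fact for the initial configuration. Increments, decrements and zero tests use $0$ and $\mathsf s$. Queries to $x$ and $y$ use body atoms $\mathsf x,\mathsf{nx},\mathsf y,\mathsf{ny}$, and a query to $g$ uses a body atom $\mathsf z(K,N)$. The final instruction derives $\mathsf{halt}$. When the input atoms describe $x$, $y$ and the graph of $g$, the program $\mathbf D_R$ derives $\mathsf{halt}$ iff the machine halts. Total choices of $\mathbf B_R$ are reals $x$, and $\lambda=m$.

Let $\mathbf G_R$ extend $\mathbf B_R$ by

$$\mathsf z(K,N)\text{ :- }\textbf{not }\mathsf{nz}(K,N).\qquad \mathsf{nz}(K,N)\text{ :- }\textbf{not }\mathsf z(K,N).$$
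$$\mathsf{has}(K)\text{ :- }\mathsf z(K,N).\qquad \mathsf{ok}\text{ :- }\textbf{not }\mathsf{has}(K).\qquad \mathsf{ok}\text{ :- }\mathsf{halt}.$$

Apart from the two guesses this program is stratified. So for each $x$ it has exactly one stable model for each real $y$ and relation $z\subseteq\mathbb N^2$. Moreover,

$$R(x,y)\iff \mathsf{ok}\text{ holds in the model for }(x,y,z)\text{, for every }z.\tag{2}$$

Indeed, a relation $z$ either has an empty row, which gives $\mathsf{ok}$, or contains the graph of a function, which gives $\mathsf{halt}$ if $R(x,y)$. If $R(x,y)$ fails, take $z$ to be the graph of a function on which the machine does not halt.

Function symbols alone preserve the identity:

**Theorem 1** *Assume the credal semantics and no aggregates. Every consistent program satisfies (1). The inferential, MAP and choicewise problems are $\Pi^1_1$-complete, both for normal and for disjunctive programs.*

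*Proof.* By Lemma 1, $\mathcal S$ is Borel. Lemma 2 with $K_0=\mathcal S$ and $K=\mathcal S\cap A$ gives (1).

For membership, code a measure $\mathbb P_p$ by a real $p$ listing the probabilities of all events. Being such a code, with marginal $\lambda$, is arithmetical. There is an arithmetical map $F(p,u)$ that carries $m$ to $\mathbb P_p$: split $u$ into independent uniform numbers, and use them to sample the atoms one at a time from their conditional probabilities. Then $\mathbb P_p(\mathcal S)=1$ iff $m\{u:F(p,u)\in\mathcal S\}>r$ for all rational $r<1$. By Lemma 1 and F3, the statement $\mathrm{Mod}(p)$ that $p$ codes a probability model is $\Sigma^1_1$. An inferential input is accepted iff

$$\exists\varepsilon\in\mathbb Q_{>0}\ \forall p\ \big[\mathrm{Mod}(p)\to \mathbb P_p(\mathbf E)\ge\varepsilon\ \wedge\ \mathbb P_p(\mathbf Q,\mathbf E)\ge(\gamma+\varepsilon)\,\mathbb P_p(\mathbf E)\big].\tag{3}$$

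This statement is $\Pi^1_1$. MAP is a finite disjunction of such statements, and by (1) the choicewise problem is the case $\mathbf E=\emptyset$.

For hardness, take a $\Pi^1_1$-complete set $H$. Given $k$, let $R(x,y)$ say that $k\in H$, and form $\mathbf G_R$. By (1) and (2), $\underline{\mathbb P}(\mathsf{ok})$ is 1 if $k\in H$ and 0 otherwise. The guess $z=\emptyset$ shows that $\underline{\mathbb P}(\neg\mathsf{ok})=0$. So threshold $1/2$, with $\mathbf Q$ or $\mathbf M$ equal to $\{\mathsf{ok}\}$, gives all three reductions. □

Without function symbols, the well-founded semantics lies below the credal one in complexity [3]. With them the order is strictly reversed, since $\Sigma^0_1(\Pi^1_1)$ contains both $\Pi^1_1$ and $\Sigma^1_1$:

**Theorem 2** *Assume the well-founded semantics for normal programs without aggregates. The inferential and MAP problems are $\Sigma^0_1(\Pi^1_1)$-complete.*

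*Proof.* Truth of a literal in the well-founded model is $\Pi^1_1$ in $\theta$, because it quantifies universally over the fixpoints of an arithmetical operator. An inferential input is accepted iff some rational $r$ satisfies $\mathbb P(\mathbf Q,\mathbf E)>\gamma r$ but not $\mathbb P(\mathbf E)>r$. Membership for both problems follows from F3.

For hardness, note that every set in the class can be written as $\{k:U_k\neq U'_k\}$, where $U'_k\subseteq U_k\subseteq\mathbb N$ are uniformly $\Pi^1_1$. Fix $k$. By F1, there are computable trees that lack infinite branches exactly when $n\in U_k$, and similar trees for $U'_k$. Number all their nodes. Use definite rules to define the relation $\mathsf{child}$, and the relations $\mathsf{root}$ and $\mathsf{root}'$ that link $n$ to the roots of its two trees. Add

$$\mathsf{wf}(K)\text{ :- }\textbf{not }\mathsf{bad}(K).\qquad \mathsf{bad}(K)\text{ :- }\mathsf{child}(K,N),\textbf{not }\mathsf{wf}(N).$$
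$$0.5::\mathsf c.\qquad 0.5::\mathsf x(N).\qquad \mathsf{reach}(0).\qquad \mathsf{reach}(\mathsf s(N))\text{ :- }\mathsf{reach}(N),\textbf{not }\mathsf x(N).$$
$$\mathsf{ev}\text{ :- }\mathsf c,\mathsf{reach}(N),\mathsf x(N),\mathsf{root}(N,K),\mathsf{wf}(K).$$
$$\mathsf{ev}\text{ :- }\textbf{not }\mathsf c,\mathsf{reach}(N),\mathsf x(N),\mathsf{root}'(N,K),\mathsf{wf}(K).$$

The atom $\mathsf{wf}(j)$ lies in $\Phi(\Phi(\mathcal I))$ iff $\mathsf{wf}(i)\in\mathcal I$ for every child $i$ of $j$. So it is true iff no infinite branch starts at $j$. Consequently

$$\mathbb P(\mathsf c,\mathsf{ev})=\sum_{n\in U_k}2^{-n-2},\qquad \mathbb P(\neg\mathsf c,\mathsf{ev})=\sum_{n\in U'_k}2^{-n-2}.$$

With evidence $\{\mathsf{ev}\}$ and threshold $1/2$, the query $\mathsf c$ is accepted iff $U_k\ne U'_k$. The query $\neg\mathsf c$ is never accepted, so MAP with $\mathbf M=\{\mathsf c\}$ has the same answer. □

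We now add aggregates. Let $\mathbf P_R$ extend $\mathbf B_R$ by

$$\mathsf q\text{ :- }\textbf{not }\mathsf{nq}.\qquad \mathsf{nq}\text{ :- }\textbf{not }\mathsf q.\qquad \mathsf w\text{ :- }\mathsf{nq}.\qquad \mathsf w\text{ :- }\mathsf{halt}.$$
$$\mathsf z(K,N)\text{ :- }\mathsf w.\qquad \mathsf w\text{ :- }\#\mathsf{count}\{N:\mathsf z(K,N)\}\neq1.$$

This is a normal program with one probabilistic fact and one aggregate. It uses the saturation technique of Eiter and Gottlob [5], with a nonmonotone aggregate in place of disjunction as in [1, 8]. Here the aggregate also defeats the compactness argument of Lemma 1.

Let $\mathcal I_1(x,y)$ be the least model of $\mathbf D_R$ that contains the atoms $\mathsf x,\mathsf{nx},\mathsf y,\mathsf{ny}$ describing $x$ and $y$, all $\mathsf z$-atoms, $\mathsf w$ and $\mathsf q$. Define $\mathcal I_0(x,y)$ in the same way, with $\mathsf{nq}$ in place of $\mathsf q$. Both maps are Borel.

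**Lemma 3** *The stable models of $\mathbf P_R$ for the total choice $x$ are the $\mathcal I_0(x,y)$ for all $y$, and the $\mathcal I_1(x,y)$ for those $y$ with $R(x,y)$. If the rule for $\mathsf{nq}$ is deleted, exactly the latter remain.*

*Proof.* Let $\mathcal I$ be stable. By the rules and by support, $\mathsf{nx}$ is the complement of $\mathsf x$, $\mathsf{ny}$ is the complement of $\mathsf y$, and exactly one of $\mathsf q,\mathsf{nq}$ holds. If $\mathsf w\notin\mathcal I$, then no $\mathsf z$-atom is supported, all counts are 0, and the aggregate rule is violated. So $\mathcal I$ contains $\mathsf w$ and all $\mathsf z$-atoms, and thus contains some $\mathcal I_j(x,y)$. The latter is a model of the whole program, so minimality gives $\mathcal I=\mathcal I_j(x,y)$.

Now let $\mathcal J\subseteq\mathcal I_j(x,y)$ be a model of the reduct by $\mathcal I_j(x,y)$. Negated atoms that are true in $\mathcal I_j(x,y)$ are true in $\mathcal J$, so the two interpretations agree on $\mathsf x,\mathsf{nx},\mathsf y,\mathsf{ny},\mathsf q,\mathsf{nq}$. Also, $\mathcal J$ satisfies every rule without negation or aggregates, since such a rule belongs to the reduct whenever its body is true in $\mathcal J$. Hence $\mathsf w\in\mathcal J$ implies $\mathcal J=\mathcal I_j(x,y)$. For $j=0$, the rule $\mathsf w\text{ :- }\mathsf{nq}$ therefore proves stability.

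Suppose $j=1$ and $R(x,y)$ holds, and assume $\mathsf w\notin\mathcal J$. All counts in $\mathcal I_1(x,y)$ are infinite, so every instance of the aggregate rule is in the reduct. Every count in $\mathcal J$ must then equal 1, so the $\mathsf z$-atoms of $\mathcal J$ form the graph of a function. The machine halts on this function. Thus $\mathsf{halt}\in\mathcal J$ and $\mathsf w\in\mathcal J$, a contradiction. So $\mathcal I_1(x,y)$ is stable.

If $R(x,y)$ fails, choose $g$ on which the machine does not halt. Take the least model of $\mathbf D_R$ containing $\mathsf q$ and the atoms that describe $x$, $y$ and the graph of $g$. It is a model of the whole program and is properly contained in $\mathcal I_1(x,y)$, which is therefore not stable.

If the rule for $\mathsf{nq}$ is deleted, support excludes $j=0$, and the rest of the argument is unchanged. □

We record three consequences for $\mathbf P_R$.

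- **P1.** A Borel map sends each $x$ to a member of $\Gamma(x)$ in which $\mathsf q$ is false.
- **P2.** A Borel map on pairs of reals sends each $(x,y)\in R$ to a member of $\Gamma(x)$ in which $\mathsf q$ is true.
- **P3.** There is a continuous map $\mathcal I\mapsto y(\mathcal I)$ such that $R(x,y(\mathcal I))$ holds whenever $\mathcal I\in\Gamma(x)$ makes $\mathsf q$ true.

By P1 and Lemma 2, $\mathbf P_R$ is consistent, has a probability model, and has $\underline{\mathbb P}(\mathsf q)=0$. By P2 and P3, $\mathrm{Br}(\mathsf q)=\{x:\exists y\,R(x,y)\}$.

**Theorem 3** *Assume the credal semantics with aggregates. For normal and for disjunctive programs, the inferential and MAP problems are $\Pi^1_2$-complete. The choicewise problem is $\Pi^1_2$-hard and belongs to $\Sigma^1_3$.*

*Proof.* By Lemma 1 and F3, $\mathrm{Mod}(p)$ is now $\Pi^1_1$, so (3) is $\Pi^1_2$. A choicewise input is accepted iff there is a closed set $C$ with $\lambda(C)>\gamma$ such that every $\mathcal I\in\mathcal S$ with $\tau(\mathcal I)\in C$ satisfies $\mathbf Q$. This statement is $\Sigma^1_3$.

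For hardness, write a $\Pi^1_2$-complete set as $H=\{k:\forall y\,\neg T(k,y)\}$, with $T$ in $\Pi^1_1$. Given $k$, let $R(x,y)$ be $T(k,y)$ and form $\mathbf P_R$. If $k\in H$, then by P3 every stable model makes $\mathsf q$ false. Otherwise fix $y$ with $T(k,y)$. Then P2 gives $\mathrm{Ca}(\neg\mathsf q)=\emptyset$, and together with Lemma 2 it gives $\underline{\mathbb P}(\neg\mathsf q)=0$. Use threshold $1/2$, with $\mathbf Q=\{\neg\mathsf q\}$ or $\mathbf M=\{\mathsf q\}$. □

We come to the main example. Apply F4 to the $\Pi^1_1$ relation "$e\in W$ and $x\in\mathcal N_{\delta(e)}$" to obtain a relation $R^\star(x,e)$. Let $\mathbf P^\star=\mathbf P_{R^\star}$, and let $\mathbf P^\circ$ be $\mathbf P^\star$ without the rule for $\mathsf{nq}$. These are two fixed finite programs, whose text depends on no set-theoretic hypothesis.

**Theorem 4** *Assume the credal semantics.*

*(a) The program $\mathbf P^\star$ is consistent and has a probability model. It has $\overline{\mathbb P}(\mathsf q)=0$, while $\mathrm{Br}(\mathsf q)=\mathcal N$.*

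*(b) The program $\mathbf P^\circ$ has exactly one stable model for each total choice in $\mathcal N$, and none for the others. It has no probability model.*

*Proof.* The projection of $R^\star$ is $\mathcal N$, so $\mathrm{Br}(\mathsf q)=\mathcal N$. Let $K\subseteq\mathcal S$ be an analytic set on which $\mathsf q$ is true. By P3, $\{y(\mathcal I):\mathcal I\in K\}$ is an analytic subset of $W$. By F6, its ordinals are bounded by some countable $\delta_0$. Then P3 gives $\tau[K]\subseteq\mathcal N_{\delta_0}$, so $\tau[K]$ is null. Lemma 2 yields $\overline{\mathbb P}(\mathsf q)=0$.

By Lemma 3, the stable models of $\mathbf P^\circ$ are those of $\mathbf P^\star$ that contain $\mathsf q$. By F4 there is exactly one for each $x\in\mathcal N$. We have just shown that every analytic set of them projects to a null set, so Lemma 2 excludes a probability model. □

Thus, if $V=L$, the two sides of the second equality in (1) are 0 and 1 for $\mathbf P^\star$ and the event $\mathsf q$.

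The next two theorems show that these examples are the only obstacles. Fix a program and an arithmetical map $h$ from reals to total choices that carries $m$ to $\lambda$, as in the proof of Theorem 1. Note that $\lambda(h[Z])\ge m(Z)$ for every Borel set $Z$. The following lemma adapts Solovay's uniformization argument [24].

**Lemma 4** *For every event $A$ there are a Borel set $D$ coded in $L$ and an analytic set $K\subseteq\mathcal S\cap A$ such that $\tau[K]=h[D]$, and $D$ contains every real $u$ that is random over $L$ and has $h(u)\in\mathrm{Br}(A)$.*

*Proof.* Let $T(u,\mathcal I)$ be the $\Pi^1_1$ relation "$\mathcal I\in\mathcal S\cap A$ and $\tau(\mathcal I)=h(u)$". Work in $L$ with the measure algebra, and let $\dot u$ name the random real. By the maximum principle, some name is forced to witness $\exists\mathcal I\,T(\dot u,\mathcal I)$ whenever a witness exists. Every name for a real is forced to equal a Borel function of $\dot u$. So there is a Borel function $f$, coded in $L$, for which
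$$\exists\mathcal I\,T(\dot u,\mathcal I)\ \to\ T(\dot u,f(\dot u))$$
is forced. By F2 applied in $L$, there are Borel sets with
$$D\subseteq\{u:T(u,f(u))\}\subseteq D'$$
and $D'\setminus D$ null. These inclusions are $\Pi^1_2$ statements about the codes, so by F5 they also hold outside $L$. Put $K=f[D]$. Then $K\subseteq\mathcal S\cap A$ and $\tau[K]=h[D]$.

Let $u$ be random over $L$, with $h(u)\in\mathrm{Br}(A)$. The $\Sigma^1_2$ statement $\exists\mathcal I\,T(u,\mathcal I)$ is true, so it holds in the generic extension $L[u]$. Hence $T(u,f(u))$ holds in $L[u]$, and by F5 it is true. Thus $u\in D'$. Since $u$ avoids the null set $D'\setminus D$, we get $u\in D$. □

**Theorem 5** *Assume the credal semantics with aggregates. Every consistent program has a probability model iff some real is random over $L$.*

*Proof.* If no real is random over $L$, then $\mathbf P^\circ$ is consistent and has no probability model.

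Conversely, suppose a random real exists, and apply Lemma 4 to a consistent program and the sure event. Then $D$ contains all random reals. Suppose its complement had positive measure. The closure of the complement under finite changes would be a Borel set of measure 1, coded in $L$, that contains no random real. This is impossible, since such a set contains every random real. So $m(D)=1$ and $\lambda(\tau[K])=1$, and Lemma 2 applies. □

**Theorem 6** *Assume the credal semantics with aggregates, for normal or for disjunctive programs. The following statements are equivalent, and hence each is independent of ZFC:*

1. *Almost every real is random over $L$.*
2. *Every consistent program satisfies (1).*
3. *The program $\mathbf P^\star$ satisfies (1).*
4. *The choicewise problem belongs to $\Pi^1_2$.*

*When they hold, the choicewise problem is $\Pi^1_2$-complete. If $V=L$, it is $\Sigma^1_3$-complete.*

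*Proof.* Assume statement 1, and take a consistent program. It has a probability model by Theorem 5. Choose a Borel set $Z$ of random reals with $m(Z)=1$. For an event $A$, Lemma 4 gives
$$h[Z]\cap\mathrm{Br}(A)\ \subseteq\ h[D]=\tau[K]\ \subseteq\ \mathrm{Br}(A).$$
Since $\lambda(h[Z])=1$, the set $\mathrm{Br}(A)$ is measurable and has the same measure as $\tau[K]$. Every subset of $\mathcal S\cap A$ projects into $\mathrm{Br}(A)$, so Lemma 2 gives $\overline{\mathbb P}(A)=\lambda(\mathrm{Br}(A))$. This proves statement 2.

Statement 2 implies statement 3, which by Theorem 4(a) implies that $\mathcal N$ is null. Statement 2 also makes the choicewise problem a special case of the inferential one, so by Theorem 3 it is then $\Pi^1_2$-complete.

It remains to show that statement 4 fails when statement 1 fails. In that case $\mathcal N$ has outer measure 1. Fix a formula
$$\varphi(k)\equiv\exists u\,\forall v\,\neg T(k,u,v),$$
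with $T$ in $\Pi^1_1$, that provably in ZFC defines a $\Sigma^1_3$-complete set. Let $R_k(x,y)$ say that $y$ codes reals $e,v_0,v_1,\dots$ such that
$$e\in W,\qquad x\in\mathcal N_{\delta(e)},\qquad T(k,r_i(e),v_i)\text{ for all }i.$$
This relation is $\Pi^1_1$ uniformly in $k$. Consider the program $\mathbf P_{R_k}$, in which $\mathrm{Ca}(\neg\mathsf q)$ is the complement of the projection of $R_k$.

- Suppose $\varphi(k)$ is false in $L$. By F5, every constructible real $u$ has some $v$ with $T(k,u,v)$. So suitable $v_i$ exist for every $e\in W$, and the projection of $R_k$ is $\mathcal N$. Hence $\mathrm{Ca}(\neg\mathsf q)$ has inner measure 0.
- Suppose $\varphi(k)$ is true in $L$, with a witness $u\in L_{\delta_0}$ for some countable $\delta_0$. By F5, no real $v$ satisfies $T(k,u,v)$. So every $e$ used in $R_k$ has $\delta(e)<\delta_0$, and the projection of $R_k$ lies in $\mathcal N_{\delta_0}$. Hence $\mathrm{Ca}(\neg\mathsf q)$ has measure 1.

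Therefore $k\mapsto(\mathbf P_{R_k},\{\neg\mathsf q\},1/2)$ reduces the set $\{k:L\models\varphi(k)\}$ to the choicewise problem. If statement 4 held, a $\Pi^1_2$ formula would define this set. By F5, the same formula would define it inside $L$. Then $L$ would have a $\Sigma^1_3$-complete set that is $\Pi^1_2$, contradicting the hierarchy theorem in $L$.

Finally, if $V=L$, then statement 1 fails and the set just reduced is $\Sigma^1_3$-complete. Membership in $\Sigma^1_3$ was shown in Theorem 3. □

When $V=L$, every cautious set in this reduction is empty or has measure 1. The $\Sigma^1_3$ lower bound therefore does not depend on our use of inner measure.

The independence can also be obtained without aggregates, by changing the semantics:

**Theorem 7** *Assume the least undefined semantics for normal programs without aggregates. Then Theorems 3, 4(a) and 6 hold, with $\mathbf P_R$, and hence $\mathbf P^\star$, redefined as in the proof.*

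*Proof.* Being a partial stable model is arithmetical, so $\mathcal S$ is again uniformly $\Pi^1_1$. This is all that was needed for Lemmas 2 and 4, the upper bounds, and the "if" direction of Theorem 5. The remaining arguments used only P1–P3 and the fact that $\mathsf q$ is true or false in every member of $\mathcal S$. It suffices to recover these properties.

Put $y^-=\{n:n+1\in y\}$, and let $R'(x,y)$ be $R(x,y^-)$. Let $\mathbf P_R$ extend $\mathbf G_{R'}$ by

$$\mathsf q\text{ :- }\mathsf{ok},\mathsf y(0).\qquad \mathsf w\text{ :- }\mathsf q,\textbf{not }\mathsf w.$$
$$\mathsf a(N)\text{ :- }\mathsf y(N),\textbf{not }\mathsf a(N).\qquad \mathsf b(N)\text{ :- }\mathsf{ny}(N),\textbf{not }\mathsf b(N).$$

Call the atoms $\mathsf w,\mathsf a(n),\mathsf b(n)$ *markers*. In a partial stable model, a marker is false if the positive atom in its rule is false, and is undefined otherwise. Each guessed pair, such as $\mathsf y(n)$ and $\mathsf{ny}(n)$, either takes opposite truth values or is undefined in both members.

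For each $y$ and $z$ there is exactly one partial stable model $\mathcal M(x,y,z)$ with these two-valued guesses. Its undefined atoms are $\mathsf a(n)$ for $n\in y$, $\mathsf b(n)$ for $n\notin y$, and $\mathsf w$ if $\mathsf q$ is true.

Take a partial stable model with an undefined guess, and complete its guesses to some $y$ and $z$. The atoms of $\mathbf D_{R'}$ and the atoms $\mathsf{has}(k)$ are computed from the guesses by definite rules. By monotonicity, those that were true or false keep their values in $\mathcal M(x,y,z)$. The same then follows for $\mathsf{ok}$ and $\mathsf q$. So no false marker becomes undefined, and $\mathcal M(x,y,z)$ has strictly fewer undefined atoms. Hence every least undefined model is some $\mathcal M(x,y,z)$, and minimality need only be checked among these.

Different values of $y$ give incomparable sets of undefined atoms. Thus $\mathcal M(x,y,z)$ is least undefined iff $\mathsf q$ is false in it, or $\mathsf q$ is true in $\mathcal M(x,y,z')$ for every $z'$. By (2), the second alternative says that $0\in y$ and $R(x,y^-)$. Reading off $y^-$ gives P3. The map $x\mapsto\mathcal M(x,\emptyset,\emptyset)$ gives P1, and the map
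$$(x,y)\mapsto\mathcal M\big(x,\ \{0\}\cup\{n+1:n\in y\},\ \emptyset\big)$$
gives P2. □

## 5 Conclusion

The reduction of credal inference to brave and cautious reasoning, on which the analysis in [3] rests, extends to function symbols and to aggregates separately. For both together, its validity is equivalent to the statement that almost every real is random over $L$. Inference defined directly from the set of probability models remains $\Pi^1_2$-complete in ZFC. Inference defined by going through the total choices has a complexity that ZFC does not determine. This is a reason to prefer the first definition on infinite domains.

Our aggregate is recursive and nonmonotone, and it counts an infinite set. We make no independence claim for weaker aggregates under the credal semantics, and we do not address fragments designed to be decidable. When AR fails but $V\ne L$, we have shown that the choicewise problem lies in $\Sigma^1_3$ and outside $\Pi^1_2$, but we have not determined its exact complexity.
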